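# Accelerated Blahut–Arimoto: From Global Convergence to Chaos at Learning Rate $1+1/\sqrt{2n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blahut–Arimoto algorithm computes the capacity of a channel by running exponentiated gradient with learning rate $1$. Larger rates are a standard way to accelerate it, but the known guarantees cover them only for channels that strictly contract relative entropy. We determine asymptotically how far the rate can be raised in general. For channels with $n$ inputs, the largest rate that guarantees global convergence is $1+(1+o(1))/\sqrt{2n}$. Below this threshold, the iterates converge to an optimal input distribution on every channel. Above it, there are almost noiseless channels on which the mutual information stays near zero forever from an open set of initial states, and channels on which the algorithm is Li–Yorke chaotic. The same threshold holds for channels of capacity at most $\log n$, and for that class it is sharp even from the uniform initial state.

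## 1 Introduction

The Blahut–Arimoto algorithm [2, 4] is the standard method for computing the capacity of a discrete memoryless channel. It rewards each input letter according to how much its output distribution differs from the current average, and it reweights the letters multiplicatively. Matz and Duhamel [13] proposed to accelerate it by scaling the rewards with a learning rate $\eta>1$. Y. Yu [19] proved convergence up to a rate determined by the common overlap of the rows of the channel. He remarked that somewhat larger rates might be faster, although his guarantees do not cover them. On a noiseless channel every $\eta<2$ works.

Piliouras and Yu [16] studied exponentiated gradient in a different setting, multi-agent performative prediction. There a potential function forces exact convergence at small constant rates, because the discretization error is paid for by the decrease of the potential. Yet each fixed rate, however small, has a *carrying capacity*: a large enough population makes the dynamics chaotic. Input letters that share an output alphabet are also a population, whose choices shift the distribution against which they are scored. This leads to our question.

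> **Question.** Which constant learning rates make the Blahut–Arimoto algorithm converge on every channel? Does a rate slightly above $1$ have a carrying capacity, and if so, how large is it?

### 1.1 Our model

A channel $W$ assigns an output distribution $W_x$ to each of $n$ inputs $x$. An input distribution $p$ induces the output distribution $pW$. In each round, the weight of $x$ is multiplied by $\exp(\eta D(W_x\|pW))$ and the weights are renormalized. The rate $\eta=1+\varepsilon$ is constant, and there is no line search or averaging. We ask whether the iterates converge to a distribution that achieves the capacity $C$.

### 1.2 Our results

The carrying capacity of the rate $1+\varepsilon$ is $(1+o(1))/(2\varepsilon^2)$ inputs.

Theorem 4.1 proves convergence from every interior state when $2\varepsilon^2e^C\le 1-o(1)$. It also gives the explicit sufficient condition $\varepsilon\le e^{-C/2}/25$. Since $e^C\le n$, both conditions can be checked from the alphabet size alone. The proof does not require the potential to decrease in each round. Instead, we charge its increases to the decrease available in the preceding $1/\varepsilon$ or so rounds.

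Theorem 4.5 gives the converse. With $1/(2\varepsilon^2)+O(1/\varepsilon)$ inputs, the letters can take turns holding almost all of the probability. The mutual information then stays near $0$ although the capacity is near $\log n$. This happens from an open set of initial states and, after duplicating letters, from the uniform state. Two further letters make the dynamics Li–Yorke chaotic. Corollary 4.9 combines the two theorems, and Section 5 works out a seven-letter example for $\eta=3/2$.

**Related work.** The closest convergence results are [13, 17, 19]. They guarantee convergence at a constant rate when $1/\eta$ is at least the contraction coefficient $\sup_{p\ne p'}D(pW\|p'W)/D(p\|p')$, or at least $1-\sum_y\min_xW(y|x)$. Both quantities equal $1$ as soon as two rows have disjoint supports. We know of no earlier guarantee with $\eta>1$ that covers all channels, and of no earlier counterexample with $\eta<2$.

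The algorithm is mirror descent on a convex function that is $1$-smooth relative to entropy [8]. For the entropy kernel, the general theory of Bauschke, Bolte and Teboulle [3] stops at step size $1/L$ for relatively $L$-smooth functions. Theorem 4.5 shows that no dimension-free factor can be gained over this step size. Aguirre and Ostrovskii [1] study the different question of accelerated rates for that function class.

Chaos for multiplicative weights was proved in congestion games [6, 15] and in performative prediction [16]. From [16] we take the idea of a carrying capacity and the use of an interval map. Like [16], we pay for overshoot with the potential's own decrease and use synchronized copies. Our potential is Arimoto's [2]. Our piecewise linear limit is an instance of ultradiscretization [18]. Meng et al. [14] use a related limit to build cycles for gradient descent on logistic regression. The last step of our chaos proof is a standard topological horseshoe argument [9].

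## 2 Preliminary

### 2.1 Channel capacity

Logarithms are natural, $D$ is relative entropy, $h$ is binary entropy, and $a^+=\max(a,0)$. A channel is an $n\times m$ stochastic matrix $W$ with rows $W_x=W(\cdot|x)$ and no zero column. Its mutual information and capacity are
$$I(p)=\sum_xp(x)D(W_x\|pW),\qquad C=\max_pI(p)\le\log n .$$
We call $p$ *optimal* if $I(p)=C$, and *interior* if all its entries are positive.

### 2.2 Learning dynamics

**Definition 2.1** ([13, 19]). Given $\eta=1+\varepsilon\ge1$ and an interior $p_0$, let $q_t=p_tW$ and
$$p_{t+1}(x)=\frac{p_t(x)\,e^{\eta D(W_x\|q_t)}}{Z_t},\qquad Z_t=\sum_xp_t(x)\,e^{\eta D(W_x\|q_t)}.\tag{1}$$

This is exponentiated gradient ascent [10] on $I$. The number $\eta^{-1}\log Z_t$ is the algorithm's running estimate of $C$.

### 2.3 Dynamical system

**Definition 2.2** ([11]). A map $f$ on a metric space is *Li–Yorke chaotic* if there is an uncountable set in which any two distinct points $u,v$ satisfy
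$$\liminf_t\operatorname{dist}(f^tu,f^tv)=0<\limsup_t\operatorname{dist}(f^tu,f^tv).$$

We use the following theorem of Blanchard, Glasner, Kolyada and Maass [5]: *a continuous surjection of a compact metric space with positive topological entropy is Li–Yorke chaotic.*

## 3 Computing Capacity: Stability and Optimality

We begin by reducing convergence to one inequality between two sums. The proofs are in Appendix A. The first proposition is classical.

**Proposition 3.1** (optimality; [7, Theorem 4.5.1 and its corollaries]). *All optimal distributions induce the same output distribution $q^*$. It has positive entries, and $D(W_x\|q^*)\le C$ for every $x$.*

We follow three quantities along a trajectory:
$$\ell_t(y)=\log\frac{q^*(y)}{q_t(y)},\qquad \kappa_t=D(q^*\|q_t),\qquad j_t=\log Z_t-\eta C .$$
We call them the *deficit* of output $y$, the *dissipation*, and the *excess*.

**Proposition 3.2** (potential). *For every optimal $p^*$,*
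$$D(p^*\|p_{t+1})-D(p^*\|p_t)=j_t-\eta\kappa_t.\tag{2}$$
*Suppose there are $\rho\in[0,1)$ and $E\ge0$ such that*
$$\sum_{t<T}j_t^+\le\rho\sum_{t<T}\kappa_t+E\quad\text{for all }T.\tag{3}$$
*Then $p_t$ converges to an optimal distribution. If $E=0$, then also $\sum_t|j_t|\le D(p^*\|p_0)/(1-\rho)$.*

For $\eta=1$, Jensen's inequality gives $j_t\le0$, and we recover Arimoto's theorem. For $\eta>1$, the excess in a single round can be much larger than the dissipation.

## 4 Computing Capacity: Convergence and Chaos

Section 4.1 establishes (3) when $2\varepsilon^2e^C$ is below $1$ by a margin. Section 4.2 constructs nonconvergent dynamics just beyond that point.

### 4.1 Converging below the Carrying Capacity

**Theorem 4.1** (Convergence). *For every $\delta\in(0,1)$ there is $\varepsilon_0(\delta)>0$ with the following property. Let $W$ have capacity $C$, and let $\eta=1+\varepsilon>1$ satisfy one of*

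*(a) $\varepsilon\le e^{-C/2}/25$;*

*(b) $2\varepsilon^2e^{C}\le1-\delta$ and $\varepsilon\le\varepsilon_0(\delta)$.*

*Then (1) converges to an optimal distribution from every interior $p_0$.*

*If the hypothesis holds with $\log n$ in place of $C$ and $p_0$ is uniform, then $\sum_{t\ge0}|\eta^{-1}\log Z_t-C|$ is at most $3\log n$ in case (a) and at most $(2/\delta)\log n$ in case (b).*

Here is the reason for the threshold. An excess $j$ requires a deficit of about $j/\varepsilon$ on outputs of total $q^*$-mass about $e^{-C}$ or more. When the excesses are large and of size $j$, deficits grow by at most about $j$ per round. Building up the required deficit therefore takes about $1/\varepsilon$ rounds and dissipates about $e^{-C}j/(2\varepsilon^2)$. This exceeds $j$ exactly when $2\varepsilon^2e^C<1$.

To make this precise, assume $0<\varepsilon\le1/4$, fix $c\ge C$ and $\theta,\gamma\in(0,1)$, and set
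$$\sigma=\exp\Big(-\frac{c+h(2\varepsilon)}{1-2\varepsilon}\Big),\qquad R=\log\frac4{\theta\varepsilon\sigma},\qquad L_*=\frac1\varepsilon\log\frac{\theta(1-\gamma)}{2\eta\varepsilon}.$$
Note that $R\ge\max(2,c)$. We will choose the parameters so that
$$L_*\ge R+\frac{\eta\gamma c}{2\varepsilon}\qquad\text{and}\qquad \rho:=2\theta+\frac{2\varepsilon^2}{\gamma^2\sigma}<1.\tag{4}$$
The three lemmas below are proved in Appendix B.

#### From Excess to Deficit

For $L\ge0$, call an input $x$ *$L$-exposed* in round $t$ if $W_x(\{y:\ell_t(y)>L\})>1/\eta$. The remaining inputs contribute little to the excess.

**Lemma 4.2.** *For every $t$ and $L\ge0$,*
$$\sum_{x\text{ not }L\text{-exposed}}p_t(x)\,e^{\eta(D(W_x\|q_t)-C)}\le1+\eta\varepsilon e^{\varepsilon L}\kappa_t .$$

Call round $t$ an *overshoot* if $j_t>\theta\kappa_t$. An overshoot needs a large deficit on a substantial set of outputs, and it uses that deficit up.

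**Lemma 4.3.** *Assume (4). For every overshoot $t$ there is a set $S_t$ of outputs with $q^*(S_t)\ge\sigma$ such that*
$$\ell_t(y)>L_t:=L_*+\gamma j_t/\varepsilon\qquad\text{and}\qquad\ell_{t+1}(y)\le R\qquad\text{for all }y\in S_t .$$

#### From Deficit to Convergence

Because each overshoot uses up its deficit, different overshoots can be charged to disjoint parts of the dissipation.

**Lemma 4.4.** *Assume (4). Then (3) holds with the $\rho$ in (4) and*
$$E=\lceil\gamma/\varepsilon\rceil\sum_yq^*(y)\,(\ell_0(y)-R)^+ .$$

*Proof of Theorem 4.1.* By Lemma 4.4 and Proposition 3.2, convergence follows once we satisfy (4).

(a) Take $c=2\log(1/(25\varepsilon))\ge C$, $\theta=1/4$ and $\gamma=1/2$. Here $\varepsilon\le1/25$, so $h(2\varepsilon)\le0.28$. Also $\varepsilon c\le2/(25e)<0.03$. These bounds give $\log(1/\sigma)\le c+0.4$, and hence
$$\varepsilon R\le\varepsilon\log(16/\varepsilon)+\varepsilon c+0.4\varepsilon<0.3 .$$
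On the other side,
$$\varepsilon L_*=\frac c2+\log\frac{25}{16\eta}\ge\frac c2+0.4 .$$
Since $\eta\gamma\le1$, the first part of (4) holds. Moreover $\rho\le1/2+8e^{0.4}/625<2/3$.

(b) Take $c=\log((1-\delta)/(2\varepsilon^2))\ge C$, $\theta=\delta/8$ and $\gamma=1-\delta/8$. Let $\varepsilon\to0$ with $\delta$ fixed. Then $\sigma e^c\to1$, so
$$\rho\to\frac\delta4+\frac{1-\delta}{(1-\delta/8)^2}<1-\frac\delta2 .$$
Also $\varepsilon L_*=\log(1/\varepsilon)+O(1)$, whereas $\varepsilon R+\eta\gamma c/2=\gamma\log(1/\varepsilon)+O(1)$. Thus (4) holds with $\rho\le1-\delta/2$ for all $\varepsilon$ below some $\varepsilon_0(\delta)\le1/4$.

Finally, suppose $\log n\le c$ and $p_0$ is uniform. Then $q^*\le nq_0$, so $\ell_0\le c\le R$ and $E=0$. Since $D(p^*\|p_0)\le\log n$, Proposition 3.2 gives the stated bounds. ∎

### 4.2 Chaos above the Carrying Capacity

We now fix the rate and let the alphabet grow.

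**Theorem 4.5** (Trapping and chaos). *Let $\eta=1+\varepsilon>1$, $\delta>0$, and*
$$n\ge\frac\eta2\Big(\frac1\varepsilon+5\Big)^2+2 .$$

*(a) There is a channel with $n$ inputs and capacity at least $\log n-\delta$ such that, for a nonempty open set of interior initial states, $I(p_t)\le\delta$ for all $t$.*

*(b) There is a channel with the same capacity as in (a), and possibly more inputs, such that $I(p_t)\le\delta$ for all $t$ when $p_0$ is uniform.*

*(c) There is a channel with $n$ inputs on which (1) is Li–Yorke chaotic.*

*All entries of these channels are positive.*

We work on a logarithmic scale, where (1) becomes piecewise linear. Let
$$\mathcal D=\{d\in[0,\infty)^n:\min_xd(x)=0\}.$$
We call $d(x)$ the *depth* of $x$. Write $\|v\|=\max v-\min v$. For $d,d'\in\mathcal D$ we have $\|d-d'\|_\infty\le\|d-d'\|\le2\|d-d'\|_\infty$, so this defines a metric on $\mathcal D$.

A *skeleton* consists of a channel $V$ and offsets $a(x,y)\in[0,\infty]$. We require that each output $y$ has exactly one input $x$ with $V(y|x)>0$, called its *owner*, and that $a(x,y)=0$ for the owner. The skeleton defines a continuous map on $\mathcal D$:
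$$F(d)=\Pi\big(d-\eta Vz(d)\big),\qquad z_y(d)=\min_x\big(d(x)+a(x,y)\big),\tag{5}$$
where $\Pi$ subtracts the smallest coordinate from every coordinate. The next three lemmas are proved in Appendix C.

**Lemma 4.6** (realization). *For $\Lambda\ge1$, let $W^\Lambda$ be the channel with rows*
$$W^\Lambda(y|x)\propto V(y|x)+\Lambda^{-1}e^{-\Lambda\min(a(x,y),\Lambda)} .$$
*Identify $\mathcal D$ with the interior of the simplex by $p(x)\propto e^{-\Lambda d(x)}$, and let $F_\Lambda$ be the update (1) for $W^\Lambda$ in these coordinates. As $\Lambda\to\infty$, each iterate $F_\Lambda^k$ tends to $F^k$ uniformly on bounded sets, and the capacity of $W^\Lambda$ tends to $\log n$.*

Our basic skeleton is a ring of $N$ inputs that take turns at depth zero. After its turn, an input sinks for a long time. It then climbs with increasing speed for $M$ rounds and overtakes the current leader. The numbers $N$ and $M$ must satisfy
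$$2M\le N,\qquad\frac{\eta(M+1)}{2\varepsilon}<N<\frac{\eta M(M+1)}2 .\tag{6}$$

**Lemma 4.7** (ring). *Every integer $N\ge\frac\eta2(\frac1\varepsilon+5)^2$ satisfies (6) for some positive integer $M$. Whenever (6) holds, there are a skeleton with inputs $\mathbb Z_N$, numbers $\mu\in(0,1)$ and $r_0>0$, and points $d^t\in\mathcal D$ for $t\in\mathbb Z_N$, with the following properties. First, $d^t(t)=0$ and $d^t(x)\ge2r_0$ for $x\ne t$. Second, every $d\in\mathcal D$ with $\|d-d^t\|\le r_0$ satisfies*
$$d-\eta Vz(d)=d^{t+1}-\mathbf 1+\mu(d-d^t).\tag{7}$$
*In particular, $\|F(d)-d^{t+1}\|=\mu\|d-d^t\|$ for these $d$.*

To obtain chaos, we use the ring as a clock that drives two additional inputs. Their rescaled depths $(\alpha,\beta)$ will follow
$$\begin{aligned}\alpha'&=\alpha-\min(\alpha,\beta,b_1)-\varepsilon\min(\alpha,b_2),\\ \beta'&=\beta-\min(\alpha,\beta,b_3)-\varepsilon\min(\beta,b_4),\end{aligned}\tag{8}$$
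where we may choose $b=b(t)\in\mathbb R^4$ freely for each $t\in\mathbb Z_N$. Put
$$\Gamma=\lceil4/\min(\varepsilon,1)\rceil,\qquad Y=(\Gamma+2)\eta,\qquad\varphi(\alpha)=\max(\alpha,-\varepsilon\alpha).$$

**Lemma 4.8** (fold). *If $N\ge\Gamma+4$, there are $b(0),\dots,b(N-1)$ such that the corresponding $N$ steps of (8) act as*
$$(\alpha,\,Y+v)\mapsto(\Gamma\varphi(\alpha)-2-v,\;Y)\qquad\text{for }|\alpha|\le1,\ |v|\le\tfrac12 .$$

On the line $\beta=Y$ this is a V-shaped map that covers $[-1,1]$ twice, so it has a point of period three. That line need not be invariant for finite $\Lambda$, so we use the double covering directly.

*Proof of Theorem 4.5.* (a) Take the ring with $N=n$. For large $\Lambda$, Lemma 4.6 gives $\|F_\Lambda(d)-F(d)\|<(1-\mu)r_0$ on the balls $B_t=\{d:\|d-d^t\|<r_0\}$. Hence $F_\Lambda(B_t)\subseteq B_{t+1}$. On $B_t$, every input other than $t$ has probability at most $e^{-\Lambda r_0}$. Mutual information is at most the entropy of the input, so $I\le\delta$ on all these balls for large $\Lambda$. The capacity tends to $\log n$ by Lemma 4.6.

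(b) Choose a rational $p_0$ in the open set from (a). Repeat each row $W_x$ a number of times proportional to $p_0(x)$. This does not change the capacity. From the uniform state, the copies of a row keep equal weights, and their total weights follow the original trajectory from $p_0$. The mutual information is the same along the two trajectories.

(c) Take the ring with $N=n-2$. Then $N\ge5/\varepsilon+12\ge\Gamma+4$, so Lemma 4.8 applies.

*The skeleton.* Add an input $A$ that owns new outputs $y_1,y_2$, and an input $B$ that owns new outputs $y_3,y_4$. Set
$$V(y_1|A)=V(y_3|B)=1/\eta,\qquad V(y_2|A)=V(y_4|B)=\varepsilon/\eta,$$
$$a(B,y_1)=a(A,y_3)=0,\qquad a(t,y_i)=1/\eta+\tau b_i(t)\quad(t\in\mathbb Z_N).$$
All other new offsets of non-owners are $\infty$. To choose $\tau>0$, let $b_{\max}$ bound all $|b_i(t)|$ and all values $|\alpha|,|\beta|$ that occur during the $N$ steps in Lemma 4.8. We require $\tau b_{\max}<\min(r_0,1/\eta)$. Write
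$$d(A)=1/\eta+\tau\alpha,\qquad d(B)=1/\eta+\tau\beta .$$

Suppose the ring is exactly at $d^t$. Among ring inputs, the minimum defining $z_{y_i}$ is then attained at $t$. Thus $z_{y_1}=1/\eta+\tau\min(\alpha,\beta,b_1(t))$, and similarly for $y_2,y_3,y_4$. By (7), the vector $d-\eta Vz(d)+\mathbf 1$ equals $d^{t+1}$ on the ring. At $A$ and $B$ it equals $1/\eta+\tau\alpha'$ and $1/\eta+\tau\beta'$, with $\alpha',\beta'$ given by (8). Along the trajectories of Lemma 4.8 these two numbers are positive, so this vector is $F(d)$.

*The return map.* For $0<r\le r_0$, let $Q\subset\mathcal D$ be the compact set on which $d(0)=0$, the ring part is within $r$ of $d^0$, $|\alpha|\le1$, and $|\beta-Y|\le1/2$. For small $r$, uniform continuity keeps the depths of $A$ and $B$ positive during $N$ steps of $F$ from $Q$. The ring outputs have infinite offsets from $A$ and $B$. So the ring evolves as in Lemma 4.7 and returns to within $\mu^Nr$ of $d^0$.

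In Lemma 4.8, the final value of $\alpha$ is at least $3/2$ if initially $\alpha=\pm1$, and at most $-3/2$ if initially $\alpha=0$. After shrinking $r$, the map $G=F^N$ therefore has the following properties for $d\in Q$:

1. All coordinates of $G(d)$ except that of input $0$ are positive, the ring part of $G(d)$ is at distance less than $r$ from $d^0$, and $|\beta(G(d))-Y|<1/2$.
2. $\alpha(G(d))>1$ if $\alpha(d)=\pm1$, and $\alpha(G(d))<-1$ if $\alpha(d)=0$.

These are strict inequalities on compact sets. By Lemma 4.6 they also hold for $G=F_\Lambda^N$ when $\Lambda$ is large. Fix such a $\Lambda$ and use this $G$ from now on.

*The horseshoe.* Let $Q_\pm=\{d\in Q:\pm\alpha(d)\ge0,\ G(d)\in Q\}$. These sets are compact, and they are disjoint by property 2. By property 1, a point $d\in Q$ has $G(d)\in Q$ exactly when $|\alpha(G(d))|\le1$.

Call a path in $Q$ a *crossing* if it joins the faces $\alpha=-1$ and $\alpha=1$. Crossings exist. Each crossing contains a subpath in $\{\alpha\le0\}$ joining $\alpha=-1$ to $\alpha=0$, and a subpath in $\{\alpha\ge0\}$ joining $\alpha=0$ to $\alpha=1$. By property 2, it therefore contains one subpath in $Q_-$ and one in $Q_+$ whose images under $G$ are again crossings. By induction, every finite sequence of signs is the itinerary of some point. By compactness, so is every infinite sequence.

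Let $\Omega$ be the compact set of points whose forward $G$-orbit stays in $Q_-\cup Q_+$. The itinerary map is continuous and sends each of the nested compact sets $G^i(\Omega)$ onto the full one-sided shift on two symbols. It therefore sends $\Omega'=\bigcap_iG^i(\Omega)$ onto that shift as well. The map $G$ is a continuous surjection of $\Omega'$ with topological entropy at least $\log2$. By [5] it is Li–Yorke chaotic. A Li–Yorke pair for $G=F^N_\Lambda$ in this compact set is also a Li–Yorke pair for (1). ∎

The failure in (a) cannot be detected by linearizing at the optimum. By rotational symmetry, the uniform distribution is optimal for the ring channel and is a fixed point. For the noiseless channel $V$, the update is $\log p\mapsto-\varepsilon\log p+\text{const}$. Hence the Jacobian at the optimum tends to $-\varepsilon$ times the identity as $\Lambda\to\infty$. For $\eta<2$ and large $\Lambda$, the optimum is still locally attracting.

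**Corollary 4.9** (threshold). *Let $\eta_*(n)$ be the supremum of all $\bar\eta\ge1$ such that, for every $\eta\in[1,\bar\eta]$, (1) converges to an optimal distribution on every channel with $n$ inputs from every interior state. Then*
$$\eta_*(n)=1+\frac{1+o(1)}{\sqrt{2n}}\qquad(n\to\infty).$$
*The same formula holds for the class of channels with capacity at most $\log n$, whether we allow every interior initial state or only the uniform one.*

*Proof.* Fix $\delta\in(0,1)$ and let $n$ be large. Theorem 4.1(b) covers every $0<\varepsilon\le\sqrt{(1-\delta)/(2n)}$, and $\varepsilon=0$ is classical. The value $\varepsilon=(1+\delta)/\sqrt{2n}$ satisfies the hypothesis of Theorem 4.5, whose parts (a) and (b) give the upper bounds. ∎

## 5 Example

We illustrate the ring by an exact calculation. For $\eta=3/2$, the pair $N=7$, $M=3$ satisfies (6). The table shows the offset $a_k$ and the depth $u_k$ of the input that led $k$ rounds ago. These are the values in the proof of Lemma 4.7 before its small perturbation.

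| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $a_k$ | 0 | 0 | 0 | 0 | 7/9 | 14/9 | 7/3 |
| $u_k$ | 0 | 1 | 2 | 3 | 4 | 23/6 | 5/2 |

The oldest input has depth $5/2$ and climbs by $\eta a_6=7/2$. It passes the leader by exactly $1$, which restores the same pattern shifted by one place.

The proof of Theorem 4.5(a) uses only (6), so seven inputs suffice to trap the algorithm at $\eta=3/2$. Likewise, $67$ inputs suffice at $\eta=1.1$ (with $M=11$), and $5152$ suffice at $\eta=1.01$ (with $M=101$). The corresponding values of $1/(2\varepsilon^2)$ are $50$ and $5000$.

## 6 Conclusion

The carrying capacity found in [16] has a counterpart in the Blahut–Arimoto algorithm, where it is governed by Shannon's capacity. Every channel tolerates some learning rate above $1$. In the worst case, that tolerance is asymptotic to $e^{-C/2}/\sqrt2$, so no constant rate above $1$ is safe for all channels.

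Several questions remain. We have not found $\eta_*(n)$ exactly for fixed $n$. Our counterexample from the uniform state has the right capacity but very many inputs, and the least number of inputs needed from that state is open. We also do not show that the chaotic orbits have positive measure. Finally, it would be interesting to know whether Theorem 4.1 extends to the classical-quantum algorithms of [12, 17].

## A Proofs and Details for Section 3

*Proof of Proposition 3.2.* By (1), the left side of (2) equals $\log Z_t-\eta\sum_xp^*(x)D(W_x\|q_t)$. The last sum is $I(p^*)+D(q^*\|q_t)=C+\kappa_t$, which proves (2).

Sum (2) over $t<T$. Using (3), $\eta\ge1$ and $D(p^*\|p_T)\ge0$, we get
$$(1-\rho)\sum_{t<T}\kappa_t+\sum_{t<T}(-j_t)^+\le D(p^*\|p_0)+E .$$
Together with (3), this shows that $\sum_t\kappa_t$ and $\sum_t|j_t|$ are finite. If $E=0$, then
$$\sum_t|j_t|\le\sum_t\kappa_t+\sum_t(-j_t)^+\le\frac{D(p^*\|p_0)}{1-\rho}.$$

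Since $\kappa_t\to0$, Pinsker's inequality gives $q_t\to q^*$. Let $\bar p$ be a limit point of $(p_t)$. Then $\bar pW=q^*$, and $j_t\to0$ gives
$$\sum_x\bar p(x)\,e^{\eta(D(W_x\|q^*)-C)}=1 .$$
Every exponent is nonpositive by Proposition 3.1, so the exponents vanish on the support of $\bar p$. Hence $I(\bar p)=C$.

We may now apply (2) with $p^*=\bar p$. Its right side is summable, so $D(\bar p\|p_t)$ converges. The limit is $0$ along a subsequence, and therefore $p_t\to\bar p$. ∎

## B Proofs and Details for Theorem 4.1

We use two elementary bounds. Since $\sum_yq^*(y)e^{-\ell_t(y)}=1$ and $\ell-1+e^{-\ell}\ge(\ell-1)^+$,
$$\kappa_t\ge\sum_yq^*(y)\,(\ell_t(y)-1)^+ .\tag{9}$$
Since relative entropy is nonnegative, $Z_t\ge1$ and $p_{t+1}\ge p_t/Z_t$. Hence
$$\ell_{t+1}(y)\le\ell_t(y)+\log Z_t,\qquad0\le\log Z_t\le\eta c+j_t^+ .\tag{10}$$

*Proof of Lemma 4.2.* Drop the index $t$, and write $\mathbb E_x$ for expectation under $W_x$. Proposition 3.1 gives $D(W_x\|q)-C\le\mathbb E_x\ell$. Define
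$$\Theta(s)=\begin{cases}s^\eta,&0<s\le e^L,\\ e^{\eta L}+\eta e^{\varepsilon L}(s-e^L),&s>e^L .\end{cases}$$

If $x$ is not $L$-exposed, the weights $\eta W(y|x)$ on $\{\ell>L\}$ sum to at most $1$. Put the remaining weight on the value $0$. Jensen's inequality then gives
$$e^{\eta\mathbb E_x(\ell-L)^+}\le1+\eta\,\mathbb E_x\big[e^{(\ell-L)^+}-1\big].$$
Multiply by $e^{\eta\mathbb E_x\min(\ell,L)}$. This factor is at most $e^{\eta L}$, and it is also at most $\mathbb E_xe^{\eta\min(\ell,L)}$. We obtain
$$e^{\eta\mathbb E_x\ell}\le\mathbb E_x\Big[e^{\eta\min(\ell,L)}+\eta e^{\eta L}\big(e^{(\ell-L)^+}-1\big)\Big]=\mathbb E_x\Theta(e^\ell).$$
Since $\Theta\ge0$, the sum in the lemma is at most $\sum_yq(y)\,\Theta(q^*(y)/q(y))$.

The function $\Theta$ is continuously differentiable, with $\Theta(1)=1$ and $\Theta'(1)=\eta$. For $s\ne e^L$ it satisfies $\Theta''(s)\le\eta\varepsilon e^{\varepsilon L}/s$. Therefore
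$$\Theta(s)\le1+\eta(s-1)+\eta\varepsilon e^{\varepsilon L}(s\log s-s+1).$$
Substituting $s=q^*(y)/q(y)$ and averaging under $q$ completes the proof. ∎

*Proof of Lemma 4.3.* Write $j=j_t>0$. By (4), $L_t\ge R\ge2$. The definition of $L_t$ and the inequality $\theta\kappa_t<j$ give
$$\eta\varepsilon e^{\varepsilon L_t}\kappa_t\le\tfrac12(1-\gamma)je^{\gamma j}\le\tfrac12(e^j-e^{\gamma j})\le\tfrac12(e^j-1).$$
Let $X$ be the set of $L_t$-exposed inputs. The term of $x$ in Lemma 4.2 equals $e^jp_{t+1}(x)$. That lemma therefore yields
$$p_{t+1}(X)\ge\tfrac12(1-e^{-j})>0.\tag{11}$$

Let $U=\sum_{x\in X}p_{t+1}(x)W_x/p_{t+1}(X)$. By convexity, $D(U\|q^*)\le c$. By the definition of $X$, $U(\{\ell_t>L_t\})>1/\eta\ge1-\varepsilon$. Set
$$S_t=\{y:\ell_t(y)>L_t\ \text{ and }\ U(y)\ge\varepsilon q^*(y)\}.$$
The outputs with $U(y)<\varepsilon q^*(y)$ have total $U$-mass at most $\varepsilon$. Hence $u:=U(S_t)\ge1-2\varepsilon\ge1/2$. The data processing inequality gives
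$$c\ge u\log\frac1{q^*(S_t)}-h(u)\ge(1-2\varepsilon)\log\frac1{q^*(S_t)}-h(2\varepsilon),$$
so $q^*(S_t)\ge\sigma$.

By (9) and $L_t\ge2$, we now have $\kappa_t\ge\sigma$, and thus $j>\theta\sigma$. Since $\theta\sigma\le1$, (11) gives $p_{t+1}(X)\ge\theta\sigma/4$. For $y\in S_t$ it follows that
$$q_{t+1}(y)\ge p_{t+1}(X)\,U(y)\ge\tfrac14\theta\sigma\varepsilon\,q^*(y)=e^{-R}q^*(y).\qquad∎$$

*Proof of Lemma 4.4.* Let $M=\lceil\gamma/\varepsilon\rceil$ and $H=M\gamma/(2\varepsilon)$. Since $M-1<\gamma/\varepsilon\le M$, we have
$$H\ge\frac{M(M-1)}2\qquad\text{and}\qquad H\ge\frac{\gamma^2}{2\varepsilon^2}.$$
For $s<0$ put $\ell_s=\ell_0$, $Z_s=1$ and $j_s^+=0$. Then (10) holds for all integer times. Fix $T$, and write $K=\sum_{0\le t<T}\kappa_t$ and $P=\sum_{0\le t<T}j_t^+$. Let $O$ be the set of overshoots in $[0,T)$.

For $t\in O$ and $0\le k<M$, define the charge
$$A_{t,k}=L_t-R-\sum_{i=1}^k\log Z_{t-i}.$$
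It is nonincreasing in $k$. By (10) and Lemma 4.3, $\ell_{t-k}(y)-R\ge A_{t,k}$ for every $y\in S_t$.

*Upper bound on the charges.* Consider a triple $(t,k,y)$ with $y\in S_t$ and $A_{t,k}>0$. Then $\ell_s(y)>R$ for $t-k\le s\le t$, while $\ell_{t+1}(y)\le R$. So $t+1$ is the first time after $t-k$ at which the deficit of $y$ is at most $R$. The pair $(t-k,y)$ therefore determines the triple. Using $q^*(S_t)\ge\sigma$, $R\ge1$ and (9), we get
$$\sigma\sum_{t\in O}\sum_{k<M}A_{t,k}^+\le\sum_{s=-M+1}^{T-1}\sum_yq^*(y)(\ell_s(y)-R)^+\le K+E.\tag{12}$$

*Lower bound on the charges.* By (10),
$$\sum_{k<M}A_{t,k}\ge M\Big(L_*-R-\frac{\eta c(M-1)}2\Big)+2Hj_t-\sum_{i=1}^{M-1}(M-i)\,j_{t-i}^+ .$$
The first term is nonnegative by (4). Summed over $t\in O$, the last sum is at most $\frac{M(M-1)}2P\le HP$. Outside $O$ we have $j_t^+\le\theta\kappa_t$, so $\sum_{t\in O}j_t\ge P-\theta K$. Therefore
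$$\sum_{t\in O}\sum_{k<M}A_{t,k}\ge2H(P-\theta K)-HP=H(P-2\theta K).$$

Combining this with (12) gives $P\le2\theta K+(K+E)/(\sigma H)$. Since $1/(\sigma H)\le2\varepsilon^2/(\gamma^2\sigma)<1$, we conclude that $P\le\rho K+E$. ∎

## C Proofs and Details for Theorem 4.5

*Proof of Lemma 4.6.* Restrict $d$ to a bounded set, and let $\Lambda$ exceed all depths in that set. Each $z_y(d)$ is at most the depth of the owner of $y$. So replacing $a$ by $\bar a=\min(a,\Lambda)$ does not change $z(d)$.

The normalizing constants of the rows lie in $[1,1+m]$. Hence
$$\frac{e^{-\Lambda\bar a(x,y)}}{(1+m)\Lambda}\le W^\Lambda(y|x)\le2e^{-\Lambda\bar a(x,y)},\qquad\frac{e^{-\Lambda d(x)}}n\le p(x)\le e^{-\Lambda d(x)} .$$
It follows that $q=pW^\Lambda$ satisfies
$$\frac{e^{-\Lambda z_y(d)}}{n(1+m)\Lambda}\le q(y)\le2n\,e^{-\Lambda z_y(d)} .$$
Each row has entropy at most $\log m$, and $W^\Lambda\to V$. Therefore $\Lambda^{-1}D(W^\Lambda_x\|q)\to(Vz(d))(x)$ uniformly on the bounded set.

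By (1), $F_\Lambda(d)$ is obtained by applying $\Pi$ to the vector with entries $d(x)-\eta\Lambda^{-1}D(W_x^\Lambda\|q)$. So $F_\Lambda\to F$ uniformly on bounded sets. Since $F$ is continuous, the same holds for each iterate. Finally, the mutual information of the uniform input tends to its value under $V$, which is $\log n$. ∎

*Proof of Lemma 4.7.* Suppose $\xi:=\sqrt{2N/\eta}\ge1/\varepsilon+5$, and let $M$ be the least positive integer with $M(M+1)>\xi^2$. Then $M\le\xi+1$. Since $\xi\ge5$, we have $2M\le2\xi+2\le\xi^2/2\le N$. Also $\varepsilon\xi^2\ge\xi+5\varepsilon\xi>\xi+2\ge M+1$. These inequalities give (6).

Now assume (6). For small $w\ge0$, put $\mu=1-\eta w$ and define, for $0\le k<N$,
$$a_k=s\,(k+M+1-N)^+,\qquad u_0=0,\qquad u_{k+1}=\mu u_k+1-\eta(1-w)a_k .$$
We choose $s>0$ so that $u_N=0$. This is a linear equation in $s$, and its solution is continuous in $w$. We claim that for small $w$,
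$$u_k>s\min(k,M)\qquad(1\le k\le N-1).\tag{13}$$

By continuity, it suffices to check $w=0$. Then $s=2N/(\eta M(M+1))$, and (6) says that $s<1$ and $\varepsilon sM>1$. We have $u_k=k$ for $k\le N-M$, which gives (13) for $k\le M$. Also $u_{N-1}=\eta sM-1>sM$. The increments $1-\eta a_k$ are nonincreasing, so $u$ is concave. Thus $u_k\ge\min(u_M,u_{N-1})>sM$ for $M\le k\le N-1$, which proves the claim.

Fix $w\in(0,1/\eta)$ for which (13) holds. The sequence $a_k$ is nondecreasing, and $a_k-a_i\le s\min(k-i,M)$ for $i<k$. So (13) implies
$$a_k<a_i+u_{(k-i)\bmod N}\qquad\text{for all }i\ne k.\tag{14}$$

We now define the skeleton. Input $x\in\mathbb Z_N$ owns a *private* output of probability $w$ and a *main* output of probability $1-w$. All other inputs have offset $\infty$ to the private output of $x$. For $0\le i<N$, input $x+i$ has offset $a_i$ to the main output of $x$. Put $d^t(t-k)=u_k$ for $0\le k<N$. Choose $r_0>0$ smaller than $\frac12\min_{1\le k<N}u_k$ and smaller than every gap in (14).

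Let $d\in\mathcal D$ satisfy $\|d-d^t\|\le r_0$. All coordinates of $d$ other than $t$ are positive, so $d(t)=0$. Take $x=t-k$. At its private output, $z$ equals $d(x)$. At its main output, $z$ equals $\min_i(d(x+i)+a_i)$, which is $a_k$ by (14). Therefore
$$(d-\eta Vz(d))(x)=\mu d(x)-\eta(1-w)a_k=u_{k+1}-1+\mu\big(d(x)-d^t(x)\big).$$
Since $u_N=u_0$, we have $u_{k+1}=d^{t+1}(x)$ for every $k$. This is (7). ∎

*Proof of Lemma 4.8.* Write $\varphi=\varphi(\alpha)\in[0,\eta]$ and $\psi=\Gamma\varphi-v\ge-1/2$. The choice of $Y$ gives
$$Y-\psi\ge\varphi\qquad\text{and}\qquad Y\ge4/\varepsilon+2 .$$
Starting from $(\alpha,Y+v)$, apply (8) with the following parameters.

| Number of steps | $(b_1,b_2,b_3,b_4)$ | Resulting state |
|---|---|---|
| $1$ | $(0,\ 0,\ -1,\ 1/\varepsilon)$ | $(\varphi,\ Y+v)$ |
| $N-\Gamma-4$ | $(0,\ 0,\ 0,\ 0)$ | $(\varphi,\ Y+v)$ |
| $\Gamma$ | $(0,\ 0,\ 3Y,\ 0)$ | $(\varphi,\ Y-\psi)$ |
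| $1$ | $(3Y,\ -3Y/\varepsilon,\ 0,\ 0)$ | $(3Y,\ Y-\psi)$ |
| $1$ | $(3Y,\ 0,\ 3Y,\ -2Y/\varepsilon)$ | $(2Y+\psi,\ 2Y)$ |
| $1$ | $(2Y-1,\ 3/\varepsilon,\ Y,\ 0)$ | $(\psi-2,\ Y)$ |

In the first row, $\alpha\ge-1$ and $\beta\ge1/\varepsilon$. So $\beta$ is unchanged, and $\alpha$ becomes $\alpha-\eta\min(\alpha,0)=\varphi$. From then until the last step both coordinates are nonnegative, so a zero parameter contributes nothing.

In the third and fourth rows, $\min(\alpha,\beta,3Y)=\varphi$, because $\beta\ge Y-\psi\ge\varphi$. In the fifth row this minimum is $Y-\psi$. In the last row both coordinates are at least $2Y-1/2$, so each minimum in (8) equals its parameter $b_i$. The table has $N$ steps in total and ends at the required state. ∎
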